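\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\Delta}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Identifying Discount Functions, Horizons, and Beliefs about Future Selves from Two Periods of Discrete Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study dynamic discrete choice models in which the agent has any finite horizon, any discount function, and any finitely supported beliefs about her future selves, about their beliefs, and so on. Utilities and transitions are time-invariant, the utility of one action is known, and the shocks have a known analytic form such as logit. We show that if the agent's horizon, discount function, or beliefs differ between two periods, then the choice probabilities of these periods point-identify both horizons, both discount functions, both hierarchies of beliefs, and utility. This holds for almost every utility function and transition law, provided that the number of states exceeds five times a known bound on the number of unknown weights. The order of this bound is optimal. In contrast, if utility may change after the sample ends, a panel of any length is generically consistent with every generalized hyperbolic discount function.
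\end{abstract}

\section{Introduction}

Dynamic discrete choice (DDC) models are used to predict how people respond to policies whose costs and benefits arrive at different dates. Examples are moving subsidies (Kennan and Walker, 2011) and subsidies for solar power (De Groote and Verboven, 2019). The predictions depend on how far the agent looks ahead, how she weighs the future, and what she expects herself to do. Most applications settle all three by assumption: the horizon is known, discounting is exponential, and plans are carried out.

Behavioral economics questions each of these assumptions. Write the preferences of the agent in period $t$ as
\[
U_t=u_t+D(1)u_{t+1}+\cdots+D(n)u_{t+n}.
\]
Phelps and Pollak (1968) and Laibson (1997) take $D(k)=\beta\delta^k$, while Loewenstein and Prelec (1992) take the generalized hyperbola $D(k)=(1+\alpha k)^{-\gamma}$. Once preferences are time-inconsistent, choices also depend on the agent's beliefs about her future selves. She may be sophisticated or naive (Strotz, 1955), partially naive (O'Donoghue and Rabin, 2001), or unsure (Eliaz and Spiegler, 2006). She may know her future impatience but misjudge her future beliefs. These distinctions determine whether she procrastinates and whether she values commitment.

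Tsubota (2026) shows that variation in conditional choice probabilities (CCPs) over time is informative about time preferences. For a sophisticated quasi-hyperbolic agent with $J$ states, he recovers $\beta$ and $\delta$ from at least $3J-1$ periods, under equality restrictions on utility and rank conditions. This raises a broader question. How much of the agent's view of her own future is contained in that variation?

This paper shows that, with enough states, all of it is. We describe the agent in a given period by a \emph{self}, which consists of a finite horizon, a discount function, and a finitely supported belief over sequences of future selves. We impose no consistency among selves. As is standard, utility and transitions are time-invariant, the utility of a reference action is known, and the shock distribution is known; we also take the latter to be analytic, as in logit and probit. Theorem \ref{thm:main} states that, for \emph{every} pair of distinct selves and almost every utility function and transition law, the CCPs of two periods identify both selves and the utility function. The number of states must exceed $5M$, where $M$ is a known bound on the number of unknown weights in the two hierarchies.

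Thus two periods reveal discount weights at delays much longer than the panel, the date of an unobserved terminal period, and naivete of every order. No terminating action, price variation, or further restriction on utility is used. In the standard models of sophisticated, naive, and partially naive agents with at most $\bar n$ periods left, it suffices that $J>5\bar n^2$. A large state space, which lengthens the panel that Tsubota requires, is here the source of identification.

The argument has three parts. First, we show that any linear relation between the continuation values of the true model and those of a rival must also hold at a hypothetical new state with arbitrary utilities and transitions. Second, varying the utilities at that state splits each relation into relations that concern selves one period further away. Repeating this step assigns to each continuation value a power series in noncommuting variables, which records the whole hierarchy. Third, a divisibility argument shows that a wrong utility function can fit two periods only if the two selves are the same.

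The result extends to shock distributions in a finite-dimensional analytic family (Theorem \ref{thm:shock}). It also extends to some models with fixed, even deterministic, transitions when there is a generic exogenous state variable (Theorem \ref{thm:add}). Theorem \ref{thm:nec} shows that the conclusion fails if the selves coincide, if $J$ is not larger than the number of weights, or if the reference utility is unknown. Theorem \ref{thm:hankel} shows that it fails, for any panel length, if utility may change after the sample. These are results on population CCPs, and we make no claim about precision in finite samples.

The paper belongs to the literature on identifying DDC models that begins with Rust (1994) and Magnac and Thesmar (2002). For exponential discounting, Abbring and Daljord (2020a) use exclusion restrictions, Hao, Kasahara, and Shimotsu (2025) use shape restrictions, and Liu and Lin (2026) characterize the identified set from a window of time variation. An, Hu, and Xiao (2021) use time variation to recover beliefs about transitions. In inverse reinforcement learning, Cao, Cohen, and Szpruch (2021) and Yao et al.\ (2024) compare exponential discounters who share a reward function, with known and unknown discount factors respectively.

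Besides Tsubota (2026), the closest papers are those that allow time inconsistency. Fang and Wang (2015) introduce the partially naive DDC model, but Abbring and Daljord (2020b) show that their identification argument fails. Abbring, Daljord, and Iskhakov (2020) bound the identified set for sophisticated agents. Wang, Weiergraeber, and Xiao (2022) obtain point identification for sophisticated and for naive agents with a terminating action. Daljord, Nekipelov, and Park (2019) recover a general discount function, also with a terminating action. Mahajan, Michel, and Tarozzi (2019) treat partial naivete in a three-period model with exclusion restrictions. Heidhues and Strack (2021) prove non-identification in a stopping problem with an unrestricted shock distribution. To our knowledge, no earlier result identifies a hierarchy of beliefs about future selves in a DDC model. Our theorem does not contain the earlier positive results, which apply to small state spaces and to specific transition laws.

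We borrow several ideas. Counting dimensions to obtain generic global identification is in the spirit of Sontag (2002). Tracking a matrix only through its products with recursively computed vectors recalls Bolthausen (2014). Linear independence of translates is used to identify neural networks by Sussmann (1992) and Fefferman (1994). Left quotients of noncommutative series are standard in automata theory (Berstel and Reutenauer, 2011).

Section \ref{sec:model} sets up the model and Section \ref{sec:id} gives the identification results. Section \ref{sec:est} describes an estimator and Section \ref{sec:con} concludes. Appendix A adds an exogenous state variable, and Appendix B contains the proofs.

\section{Model}\label{sec:model}

In each period the agent observes a state $x\in\{1,\ldots,J\}$ and shocks $\varepsilon\in\re^K$, and chooses an action $i\in\{1,\ldots,K\}$, where $K\ge2$. The econometrician does not observe $\varepsilon$.

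\begin{asm}\label{asm:trans}
After action $i$ in state $x$, the next state is drawn from row $F_i(x)$ of a time-invariant stochastic matrix $F_i$, independently of the past and of the shocks. The shocks are i.i.d.\ over time and independent of the current and past states. The agent and the econometrician know $F=(F_1,\ldots,F_K)$.
\end{asm}

Let $F(x)$ be the $K\times J$ matrix with rows $F_i(x)$. For any matrix $f$ with rows $f_1,\ldots,f_K$, let $\de f$ be the matrix with rows $f_i-f_K$, $i<K$.

\begin{asm}\label{asm:util}
In every period, including those after the sample, action $i$ yields $u_i(x)+\varepsilon_i$. The function $u_K$ is known.
\end{asm}

The usual normalization is $u_K=0$, which is also the leading case of the restrictions in Tsubota (2026). The unknown part of utility is $a(x)=(u_i(x)-u_K(x))_{i<K}\in\re^{K-1}$.

\begin{asm}\label{asm:shock}
The distribution of $\varepsilon$ is known and has a finite mean and a positive density. The surplus function
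\[
S(v)=\ex\max\{v_1+\varepsilon_1,\ldots,v_{K-1}+\varepsilon_{K-1},\varepsilon_K\}
\]
is real analytic on $\re^{K-1}$.
\end{asm}

The vector $\nabla S(v)$ lists the probabilities of the first $K-1$ actions, and $\nabla S$ is one-to-one (Hotz and Miller, 1993).

We now describe time preferences and beliefs.

\begin{dfn}
A \emph{self} $\tau$ consists of a horizon $n_\tau\ge0$, positive discount weights $D_\tau(1),\ldots,D_\tau(n_\tau)$, and a finitely supported probability distribution $\pi_\tau$ over $n_\tau$-tuples of selves. The definition is recursive. The only self of depth $0$ is the terminal self, whose horizon is zero. A self has depth at most $j+1$ if the tuples in its support contain only selves of depth at most $j$. Every self has finite depth. Two selves are equal if they have the same horizon, weights, and distribution.
\end{dfn}

The $k$-th entry of a tuple is the self who is expected to choose $k$ periods later. The agent regards the tuple as independent of states and shocks. For a \emph{path} $p=(\rho_1,\ldots,\rho_k)$ with $1\le k\le n_\tau$, let
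\[
\mu_\tau(p)=D_\tau(k)\,\pi_\tau(\text{the first $k$ entries are }p).
\]
The function $\mu_\tau$ determines $\tau$.

Consider a self who attaches the value $z(x')$ to each next state $x'$. In a state with utility differences $b$ and transition rows $f$, she chooses with probabilities $\nabla S(b+\de f z)$. The resulting distribution of the next state and expected current utility, net of $u_K$, are
\begin{align}
\hat Q_z(b,f)&=f_K+\nabla S(b+\de fz)^\top\de f,\label{eq:Q}\\
\hat r_z(b,f)&=S(b+\de fz)-\nabla S(b+\de fz)^\top\de fz.\label{eq:r}
\end{align}
Let $Q_z$ be the matrix with rows $\hat Q_z(a(x),F(x))$, and let $r_z(x)=u_K(x)+\hat r_z(a(x),F(x))$. The continuation value and CCPs of self $\tau$ are defined by induction on depth:
\begin{equation}\label{eq:Z}
Z_\tau=\sum_{p=(\rho_1,\ldots,\rho_k)}\mu_\tau(p)\,Q_{\rho_1}\cdots Q_{\rho_{k-1}}r_{\rho_k},
\qquad
P_\tau(x)=\nabla S\big(a(x)+\de F(x)Z_\tau\big).
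\end{equation}
Here $Q_\rho$ and $r_\rho$ stand for $Q_z$ and $r_z$ at $z=Z_\rho$. The terminal self has $Z=0$.

The econometrician knows the CCPs $P_{\tau_1}$ and $P_{\tau_2}$ of the selves who act in two periods, which need not be consecutive. In particular, agents observed in the same period share the same self and utility. Nothing links $\tau_2$ to the forecasts of $\tau_1$.

The \emph{closure} of $(\tau_1,\tau_2)$ is the smallest set that contains both selves and contains every self that one of its members considers possible. The \emph{size} of the pair is the number of positive weights $\mu_\tau(p)$, counted over all $\tau$ in the closure. We call $(\tau_1,\tau_2,a)$ a \emph{structure}. Two structures are \emph{equivalent} if, given $F$, they generate the same CCPs in both periods.

\begin{example}\label{ex:soph}
Fix a discount function $D$. The sophisticated self $\varsigma_n(D)$ has weights $D(1),\ldots,D(n)$ and is certain of the tuple $(\varsigma_{n-1}(D),\ldots,\varsigma_0(D))$. With $D(k)=\beta\delta^k$ this is the model of Tsubota (2026), and $Z_\tau$ is $\beta\delta$ times his long-run value function for the next period. The pair $(\varsigma_n(D),\varsigma_{n-1}(D))$ has size $n(n+1)/2$.
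\end{example}

\begin{example}\label{ex:naive}
A partially naive self with horizon $n$ has weights $D(1),\ldots,D(n)$ but is certain of $(\varsigma_{n-1}(\tilde D),\ldots,\varsigma_0(\tilde D))$. O'Donoghue and Rabin (2001) take $D(k)=\beta\delta^k$ and $\tilde D(k)=\tilde\beta\delta^k$. The pair with horizons $n$ and $n-1$ has size at most $2n-1+n(n-1)/2\le n^2$.
\end{example}

\begin{example}
A self may put positive probability on two of the tuples in Example \ref{ex:naive}, which represents doubt about her self-control. She may forecast her next discount function correctly but believe that her next self will be naive. Her discount function may change with age, and her planning horizon may end before her life does.
\end{example}

\section{Identification}\label{sec:id}

We first reduce the comparison of two structures to linear relations among continuation values. Write $v\equiv v'$ if $v-v'$ is a constant vector. The objects $Q_z$ and $r_z$ depend on $z$ only up to $\equiv$.

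Suppose that a rival $(\sigma_1,\sigma_2,a')$ is equivalent to $(\tau_1,\tau_2,a)$, and mark its values with primes. Let $e=Z_{\tau_1}-Z'_{\sigma_1}$. Inverting the CCPs of the first period gives
\begin{equation}\label{eq:a}
a'(x)=a(x)+\de F(x)e\qquad\text{for all }x.
\end{equation}
For almost every $F$, only constant vectors $v$ satisfy $\de F(x)v=0$ for all $x$. The second period then gives
\begin{equation}\label{eq:match}
Z_{\tau_t}\equiv e+Z'_{\sigma_t},\qquad t=1,2.
\end{equation}
Set $z_\rho=Z_\rho$ for a self in the true closure and $z_\rho=e+Z'_\rho$ for a self in the rival closure, keeping the two closures separate. By \eqref{eq:Q}, \eqref{eq:r}, and \eqref{eq:a}, a rival self satisfies
\begin{equation}\label{eq:rival}
Q'_\rho=Q_{z_\rho},\qquad r'_\rho=r_{z_\rho}+(Q_{z_\rho}-F_K)e.
\end{equation}
So a wrong utility function shows up through the single vector $e$. The task is to prove that $e\equiv0$ and that $Z_\tau$ determines $\tau$. The difficulty is that \eqref{eq:match} involves the behavior of imagined selves, which is never observed, and that $e$ depends on this behavior in turn.

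\begin{asm}\label{asm:size}
(a) $\tau_1\ne\tau_2$. (b) The size of $(\tau_1,\tau_2)$ is at most a known number $M$, and $J>5M$.
\end{asm}

Part (a) is the only requirement of variation over time. It holds whenever the two horizons differ, as they do when an agent approaches a fixed terminal date. Part (b) asks for more states than unknown weights, with a margin.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{asm:trans} to \ref{asm:size} hold. For Lebesgue almost every $(a,F)$, the only structure of size at most $M$ that is equivalent to $(\tau_1,\tau_2,a)$ is $(\tau_1,\tau_2,a)$ itself.
\end{thm}

All proofs are in Appendix B. Identification is global, and no genericity is required of the selves. The exceptional set may depend on the true selves, but one null set serves for all rivals. Exponential discounting, sophistication, and full naivete are covered like any other case. Since the two selves are recovered separately, the data determine whether the first forecasts the second correctly, and whether their preferences agree in the sense that $D_{\tau_2}(k)=D_{\tau_1}(k+1)/D_{\tau_1}(1)$.

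\begin{cor}\label{cor:pn}
Suppose that Assumptions \ref{asm:trans} to \ref{asm:shock} hold and that the agent of Example \ref{ex:naive} is observed at horizons $n$ and $n-1$. Let $n$ be unknown with $1\le n\le\bar n$, and let $J>5\bar n^2$. For almost every $(a,F)$, the horizon $n$, the weights $D(1),\ldots,D(n)$ and $\tilde D(1),\ldots,\tilde D(n-1)$, and $a$ are identified. In the quasi-hyperbolic case with $n\ge2$, so are $\beta$, $\tilde\beta$, and $\delta$.
\end{cor}

This is Theorem \ref{thm:main} with $M=\bar n^2$, together with $\delta=D(2)/D(1)$, $\beta=D(1)/\delta$, and $\tilde\beta=\tilde D(1)/\delta$.

The shock distribution can be identified at the same time, up to the usual location and scale.

\begin{thm}\label{thm:shock}
Suppose that Assumptions \ref{asm:trans}, \ref{asm:util}, and \ref{asm:size} hold with $u_K=0$. Let the shock distribution be indexed by an unknown $\eta$ in an open subset of $\re^{d_0}$. Suppose that each distribution has a finite mean and a positive density, and that $S_\eta(v)$ is jointly analytic in $(\eta,v)$ with a positive definite Hessian in $v$. Let $J>5M+2K+d_0$. For almost every $(a,F)$, if $(\sigma_1,\sigma_2,a',\eta')$ has size at most $M$ and generates the same CCPs as $(\tau_1,\tau_2,a,\eta)$, then $\sigma_1=\tau_1$ and $\sigma_2=\tau_2$. Moreover, there are $\lambda>0$ and $c\in\re^{K-1}$ such that $a'(x)=\lambda a(x)+c$ and $\nabla S_{\eta'}(\lambda v+c)=\nabla S_\eta(v)$ for all $x$ and $v$.
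\end{thm}

We next ask what happens without the main assumptions.

\begin{thm}\label{thm:nec}
Suppose that Assumptions \ref{asm:trans} to \ref{asm:shock} hold, and fix any $F$.
\begin{itemize}
\item[(a)] Let $\tau_1=\tau_2$. For every self $\sigma$ and all small $\epsilon>0$, the CCPs are also generated by the self with weights $\epsilon D_\sigma$ and beliefs $\pi_\sigma$, for some utility function.
\item[(b)] Consider sophisticated agents observed at horizons $n$ and $n-1$, whose self with horizon $j$ has her own weights $D_j\in(0,\infty)^j$. The size is $M=n(n+1)/2$. If $J\le M$, then almost every $(a,D_1,\ldots,D_n)$ is equivalent to a continuum of others.
\item[(c)] Drop the assumption that $u_K$ is known. A sophisticated exponential discounter observed at horizons $n$ and $n-1$ is then equivalent to one observed at horizons $1$ and $0$.
\end{itemize}
\end{thm}

Part (b) shows that Assumption \ref{asm:size}(b) is optimal up to the factor five. Part (c) uses a familiar invariance (Rust, 1994; Ng, Harada, and Russell, 1999).

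The remaining issue is the stationarity of utility after the sample. Work on short panels often leaves that period unrestricted (Arcidiacono and Miller, 2020; Liu and Lin, 2026). For hyperbolic discounting proper, this removes all restrictions on the discount parameters.

\begin{thm}\label{thm:hankel}
Under Assumptions \ref{asm:trans} to \ref{asm:shock}, let any selves $\tau_1,\ldots,\tau_T$ generate the CCPs of periods $1,\ldots,T$. Suppose that $F_1,Q_{\tau_2},\ldots,Q_{\tau_T}$ are nonsingular, as they are for almost every $(a,F)$. Let $D$ be any positive discount function whose Hankel matrix $[D(j+k-1)]_{j,k=1}^T$ is nonsingular. Then the same CCPs are generated by a sophisticated agent who discounts by $D$ and lives until period $2T$. Her utility is $u$, except for that of action $1$ after period $T$. The condition on $D$ holds for every $T$ and every $D(k)=(1+\alpha k)^{-\gamma}$ with $\alpha,\gamma>0$.
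\end{thm}

The utilities constructed after period $T$ may be very large. For $D(k)=\beta\delta^k$ the Hankel matrix has rank one, so a single terminal value summarizes the unobserved future. A hyperbola admits no such summary.

\begin{rem}
To see where the information comes from, take a self with horizon two who is certain of $(\rho_1,\rho_2)$. Her continuation value in state $x$ is
\[
D(1)r_{\rho_1}(x)+D(2)Q_{\rho_1}(x)r_{\rho_2}.
\]
As a function of $a(x)$, this combines $S$ and $\nabla S$, both shifted by $\de F(x)Z_{\rho_1}$. If the function were known, the coefficient on $S$ would reveal $D(1)$, the shift would reveal $Z_{\rho_1}$, and the coefficient on $\nabla S$ would reveal $D(2)r_{\rho_2}$. The same reasoning would then apply to the last two vectors. We have only finitely many states, and we observe neither $a$ nor any single continuation value. The proof shows that $J>5M$ generic states and two periods make up for this.
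\end{rem}

\section{Estimation}\label{sec:est}

Suppose that $N$ independent agents are observed in two consecutive periods, with states $x_{nt}$ and actions $i_{nt}$. Assume that every state has positive probability in the first period and that $F$ has positive entries. Estimate $F$ by transition frequencies, and then maximize
\[
\sum_{n=1}^N\sum_{t=1}^2\log P_{\sigma_t}(i_{nt}\mid x_{nt};a',\hat F)
\]
over structures of size at most $M$, computing the CCPs from \eqref{eq:Z}. There are finitely many \emph{shapes}, that is, numbered lists of selves together with the supports of their beliefs. For each shape, restrict $a'$ and the positive entries of $D$ and $\pi$ to a compact set, with the truth included for some shape.

Almost surely, the average log-likelihood converges uniformly to a continuous function that is maximized exactly where the CCPs equal the true ones. Under Theorem \ref{thm:main}, every limit point of the estimator therefore represents the true structure. In particular, the estimates of $a$, $D_{\tau_1}$, and $D_{\tau_2}$ are strongly consistent, and the estimated horizons are eventually exact. Distant weights act on choices through long products of transition matrices, so we expect them to be estimated imprecisely when the state mixes quickly.

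\section{Conclusion}\label{sec:con}

With time-invariant primitives, a known reference utility, a known analytic shock distribution, and enough states, two distinct selves generically reveal their horizons, their discount functions, and their beliefs about future selves of every order. The form of discounting and the degree of sophistication can therefore be conclusions of the analysis. The result relies on utility remaining stable after the sample, and no panel length can replace that assumption. We leave open which sparse transition laws, beyond those in Appendix A, allow the same conclusion.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abbring, J. H., and \O. Daljord (2020a). Identifying the discount factor in dynamic discrete choice models. \emph{Quantitative Economics} 11, 471--501.

Abbring, J. H., and \O. Daljord (2020b). A comment on ``Estimating dynamic discrete choice models with hyperbolic discounting.'' \emph{International Economic Review} 61, 565--571.

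Abbring, J. H., \O. Daljord, and F. Iskhakov (2020). Identifying present-biased discount functions in dynamic discrete choice models. arXiv:2507.07286.

An, Y., Y. Hu, and R. Xiao (2021). Dynamic decisions under subjective expectations: A structural analysis. \emph{Journal of Econometrics} 222, 645--675.

Arcidiacono, P., and R. A. Miller (2020). Identifying dynamic discrete choice models off short panels. \emph{Journal of Econometrics} 215, 473--485.

Berstel, J., and C. Reutenauer (2011). \emph{Noncommutative Rational Series with Applications}. Cambridge University Press.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325, 333--366.

Cao, H., S. Cohen, and L. Szpruch (2021). Identifiability in inverse reinforcement learning. \emph{Advances in Neural Information Processing Systems} 34.

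Daljord, \O., D. Nekipelov, and M. Park (2019). Comments on ``Identification and semiparametric estimation of a finite horizon dynamic discrete choice model with a terminating action.'' \emph{Quantitative Marketing and Economics} 17.

De Groote, O., and F. Verboven (2019). Subsidies and time discounting in new technology adoption. \emph{American Economic Review} 109, 2137--2172.

Eliaz, K., and R. Spiegler (2006). Contracting with diversely naive agents. \emph{Review of Economic Studies} 73, 689--714.

Fang, H., and Y. Wang (2015). Estimating dynamic discrete choice models with hyperbolic discounting, with an application to mammography decisions. \emph{International Economic Review} 56, 565--596.

Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana} 10, 507--555.

Hao, Y., H. Kasahara, and K. Shimotsu (2025). Semiparametric identification of the discount factor and payoff function in dynamic discrete choice models. arXiv:2507.19814.

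Heidhues, P., and P. Strack (2021). Identifying present bias from the timing of choices. \emph{American Economic Review} 111, 2594--2622.

Hotz, V. J., and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.

Kennan, J., and J. R. Walker (2011). The effect of expected income on individual migration decisions. \emph{Econometrica} 79, 211--251.

Laibson, D. (1997). Golden eggs and hyperbolic discounting. \emph{Quarterly Journal of Economics} 112, 443--478.

Liu, H., and Z. Lin (2026). Identifying the discount factor in dynamic discrete choice with backward autoregressions. arXiv:2611.35350.

Loewenstein, G., and D. Prelec (1992). Anomalies in intertemporal choice. \emph{Quarterly Journal of Economics} 107, 573--597.

Magnac, T., and D. Thesmar (2002). Identifying dynamic discrete decision processes. \emph{Econometrica} 70, 801--816.

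Mahajan, A., C. Michel, and A. Tarozzi (2019). Identification of time-inconsistent models: The case of insecticide treated nets. Working paper.

Ng, A. Y., D. Harada, and S. Russell (1999). Policy invariance under reward transformations. \emph{International Conference on Machine Learning}.

Norets, A., and S. Takahashi (2013). On the surjectivity of the mapping between utilities and choice probabilities. \emph{Quantitative Economics} 4, 149--155.

O'Donoghue, T., and M. Rabin (2001). Choice and procrastination. \emph{Quarterly Journal of Economics} 116, 121--160.

Phelps, E. S., and R. A. Pollak (1968). On second-best national saving and game-equilibrium growth. \emph{Review of Economic Studies} 35, 185--199.

Rust, J. (1994). Structural estimation of Markov decision processes. \emph{Handbook of Econometrics} 4, 3081--3143.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12, 553--583.

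Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies} 23, 165--180.

Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 589--593.

Tsubota, T. (2026). Identifying dynamic discrete choice models with hyperbolic discounting. \emph{Japanese Economic Review} 77, 45--67. arXiv:2111.10721.

Wang, C., S. Weiergraeber, and R. Xiao (2022). Identification of dynamic discrete choice models with hyperbolic discounting using a terminating action. CAEPR Working Paper 2022-010.

Yao, J., W. Pan, F. Doshi-Velez, and B. E. Engelhardt (2024). Inverse reinforcement learning with multiple planning horizons. arXiv:2409.18051.

\endgroup

\section*{Appendix A. Identification with an Exogenous State Variable}

Theorem \ref{thm:main} is silent about transition matrices with prescribed zeros, since they form a null set. Here we fix the transitions of the controlled state and let an exogenous variable supply the generic variation. An, Hu, and Xiao (2021) and Tsubota (2026) add such a variable to shorten the required panel.

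The state is now $(x,w)$, with $x\in\{1,\ldots,J\}$, $J\ge2$, and $w\in\{1,\ldots,W\}$. The variable $x$ moves according to fixed matrices $F_i$. Independently, $w$ moves according to a matrix $H$ that does not depend on the action. Utility depends on both variables.

\begin{asm}\label{asm:add}
(a) $F_K$ is nonsingular. (b) $F(x_0)$ has rank $J$ for some $x_0$. (c) $\tau_1\ne\tau_2$, the pair has size at most $M$, and $W>2J^2M$.
\end{asm}

For example, let $x$ be the agent's location, and let her either stay or move to one of the other $J-1$ locations. If staying is the reference action, then $F_K$ is the identity and each $F(x)$ is a permutation matrix, so (a) and (b) hold.

\begin{thm}\label{thm:add}
Suppose that Assumptions \ref{asm:trans} to \ref{asm:shock} hold for the state $(x,w)$ and that Assumption \ref{asm:add} holds. For almost every $(a,H)$, the only structure of size at most $M$ that is equivalent to $(\tau_1,\tau_2,a)$ is $(\tau_1,\tau_2,a)$ itself.
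\end{thm}

\section*{Appendix B. Proofs}

\subsection*{Three lemmas}

The first lemma concerns vectors that are computed state by state. Let $\mathcal A$ be the affine space of real $L\times J$ matrices whose rows sum to one, let $\Omega=(\re^A\times\mathcal A)^J$, and let $\Theta\subset\re^d$ be open. Given $\omega=(a_x,f_x)_{x\le J}\in\Omega$, $\theta\in\Theta$, and a $J\times q$ matrix $E$, put $y_0=\one$ and define $y_1,\ldots,y_m\in\re^J$ by
\begin{equation}\label{eq:y}
y_k(x)=\varphi_k(\theta,a_x,f_xE,f_xy_1,\ldots,f_xy_{k-1})+\kappa_k(\theta,x).
\end{equation}
The functions $\varphi_k$ and $\kappa_k(\cdot,x)$ are fixed and real analytic, and all arguments of $\varphi_k$ after $\theta$ range over whole Euclidean spaces. The \emph{extension} of $y_k$ to a new state $(b,f)\in\re^A\times\mathcal A$ is
\[
\hat y_k(b,f)=\varphi_k(\theta,b,fE,fy_1,\ldots,fy_{k-1}).
\]

\begin{lem}\label{lem:ext}
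Let $J>d+(q+1)m$. For almost every $\omega$, the following holds for all $\theta$ and all $E$ whose columns lie in the span of the resulting vectors $y_0,\ldots,y_m$. If $\sum_{k\ge1}\ell_ky_k$ is a constant vector, then $\sum_{k\ge1}\ell_k\hat y_k$ is a constant function.
\end{lem}

\noindent\textit{Proof.} Suppose that the conclusion fails at $(\omega,\theta,E)$. We show that $\omega$ belongs to one of countably many fixed null sets.

\emph{Coordinates.} Let $I$ be the set of $k\in\{0,\ldots,m\}$ such that $y_k$ is not in the span of its predecessors, and let $Y$ be the matrix with columns $y_j$, $j\in I$. Write $E=YC$ and $y_k=Y\gamma_k$. For $k\in I$, $\gamma_k$ is a unit vector. For $k\notin I$, it is supported on $I_k=\{j\in I:j<k\}$.

Since $Y$ has full column rank, $f\mapsto fY$ maps $\mathcal A$ onto the affine space $\mathcal B$ of $L\times|I|$ matrices whose first column is $\one$. For $(b,B)\in\re^A\times\mathcal B$, set $\phi_0=1$, $\kappa_0=0$, and
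\[
\phi_k(b,B)=\varphi_k(\theta,b,BC,B\gamma_1,\ldots,B\gamma_{k-1}).
\]
This function depends analytically on $(\theta,C,\gamma_1,\ldots,\gamma_{k-1})$. With $\xi_x=(a_x,f_xY)$ we have
\[
\hat y_k(b,f)=\phi_k(b,fY),\qquad y_k(x)=\phi_k(\xi_x)+\kappa_k(\theta,x).
\]

For $k\notin I$, let $\psi_k=\phi_k-\sum_{j\in I_k}\gamma_{kj}\phi_j$. The relations $y_k=Y\gamma_k$, $k\notin I$, generate all linear relations among $y_0,\ldots,y_m$. Hence some $\psi_k$ is not constant. Let $n$ be the first such index. As $n\notin I$, we have $|I|\le m$. So $\vartheta=(\theta,C,\gamma_n)$ has at most $d+(q+1)m$ coordinates.

\emph{The other coefficients.} For each $k\notin I$, choose a set $X_k$ of $|I_k|$ states such that $[y_j(x)]_{x\in X_k,\,j\in I_k}$ is nonsingular. Then $\gamma_k$ is the unique solution of
\begin{equation}\label{eq:cramer}
\phi_k(\xi_x)+\kappa_k(\theta,x)=\sum_{j\in I_k}\gamma_{kj}\big[\phi_j(\xi_x)+\kappa_j(\theta,x)\big],\qquad x\in X_k.
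\end{equation}
If $k<n$, then $\psi_k$ is constant, so \eqref{eq:cramer} remains true when the $\xi_x$ are replaced by arbitrary points. Replace them by points with rational coordinates, close enough for the system to stay nonsingular. By Cramer's rule and induction on $k$, each $\gamma_k$ with $k<n$ is the value of an analytic function of $(\theta,C)$. For $k>n$ we use \eqref{eq:cramer} as it stands, and find that $\gamma_k$ is the value of an analytic function of $\vartheta$ and $\xi=(\xi_x)_x$. The same is then true of $Y$. These functions are defined on the open sets where the relevant determinants are nonzero. They are determined by $I$, $n$, the sets $X_k$, and the rational points, so they belong to a fixed countable family.

\emph{Recovering $\omega$.} Choose $|I|$ states on which the rows of $Y$ are independent. Let $\zeta$ collect the entries of all the $f_x$ in the other $J-|I|$ columns. Each $f_x$ can be solved for from $f_xY$, $Y$, and $\zeta$. Thus $\omega=\Phi(\vartheta,\xi,\zeta)$, where $\Phi$ belongs to a fixed countable family of analytic maps into $\Omega$. The number of free coordinates in $(\xi,\zeta)$ is
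\[
J\big[A+L(|I|-1)+L(J-|I|)\big]=\dim\Omega.
\]

\emph{Counting.} The relation $y_n=Y\gamma_n$ gives one equation $\chi_x(\vartheta,\xi_x)=0$ for each state, where
\[
\chi_x=\psi_n+\kappa_n(\theta,x)-\sum_{j\in I_n}\gamma_{nj}\kappa_j(\theta,x).
\]
This equation involves no other part of $\xi$, because the $\gamma_k$ with $k<n$ are functions of $(\theta,C)$. At the given $\vartheta$, the function $\chi_x(\vartheta,\cdot)$ is analytic and nonconstant on a connected space. So some partial derivative of it in $\xi_x$, possibly of order zero, vanishes at $\xi_x$ and has a nonzero gradient in $\xi_x$ there. Choose one for each $x$. The set of $(\vartheta,\xi,\zeta)$ at which these $J$ derivatives vanish with nonzero gradients is a manifold of codimension $J$, since the gradients concern disjoint blocks of $\xi$. Its dimension is at most
\[
d+(q+1)m+\dim\Omega-J<\dim\Omega.
\]
Its image under $\Phi$ is therefore null, and contains $\omega$. Only countably many choices were made. \hfill$\square$

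\begin{lem}\label{lem:trans}
Let $S$ satisfy Assumption \ref{asm:shock}, and let $c_1,\ldots,c_m\in\re^{K-1}$ be distinct. If
\[
\sum_j\big[\alpha_jS(b+c_j)+\nabla S(b+c_j)^\top v_j\big]
\]
is constant in $b$, then every $\alpha_j$ and every $v_j$ is zero.
\end{lem}

\noindent\textit{Proof.} We have $\sum_i\partial_iS(b)=1-\Pr(\varepsilon_K-\varepsilon_i>b_i\text{ for all }i<K)$. Hence $\partial_1\cdots\partial_{K-1}\sum_i\partial_iS=\pm g$, where $g$ is the density of $(\varepsilon_K-\varepsilon_i)_{i<K}$. Applying this operator gives $\sum_j(\alpha_j+v_j^\top\nabla)g(b+c_j)=0$. The Fourier transform of this identity between tempered distributions is
\[
\hat g(\xi)\sum_j(\alpha_j+\mathrm{i}\,v_j^\top\xi)\exp(\mathrm{i}\,c_j^\top\xi)=0.
\]
Since $\hat g$ is continuous and $\hat g(0)=1$, the sum vanishes near zero, and hence everywhere. Distinct exponentials are linearly independent over polynomials. \hfill$\square$

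\medskip
The last lemma concerns formal power series in finitely many noncommuting letters. Such a series assigns a real coefficient to each word, and words multiply by concatenation. For a polynomial $U$, let $U^-$ be obtained by dropping the constant term and deleting the last letter of each remaining word.

\begin{lem}\label{lem:alg}
Let $U_1$ and $U_2$ be polynomials with nonnegative coefficients and constant term one. If a series $G$ satisfies $U_1G=U_1^-$ and $U_2G=U_2^-$, then $U_1=U_2$.
\end{lem}

\noindent\textit{Proof.} Suppose that $R=U_1-U_2\ne0$, and say $n=\deg U_1\ge\deg U_2$. Let $\mathsf w$ be a shortest word with a nonzero coefficient in $R$. Its length $k$ is at least one. Write $R=\sum_{|\mathsf v|=k}\mathsf vR_{\mathsf v}$. The polynomial $R_{\mathsf w}$ has a nonzero constant term and degree less than $n$. The terms of $RG$ that begin with $\mathsf w$ add up to $\mathsf wR_{\mathsf w}G$. Since $RG=U_1^--U_2^-$ is a polynomial, so is $R_{\mathsf w}G$.

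Replace every letter by one variable $s$, and denote this ring homomorphism by a bar. Nonnegativity gives $\deg\bar U_1=n$. The identity $\bar U_1=1+s\bar U_1^-$ shows that $\bar U_1$ and $\bar U_1^-$ are coprime. Now
\[
\bar R_{\mathsf w}\bar U_1^-=\bar U_1\cdot\overline{R_{\mathsf w}G},
\]
so $\bar U_1$ divides $\bar R_{\mathsf w}$. This is impossible, because $\bar R_{\mathsf w}$ is nonzero and has degree less than $n$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:main}}

We discard the null set on which $F_K$ is singular or some nonconstant $v$ satisfies $\de F(x)v=0$ for all $x$. Rivals of size at most $M$ have finitely many shapes, so it suffices to treat one shape. Let $\theta$ list the rival's positive weights $\mu_\sigma(p)$. There are at most $M$ of them.

\medskip\noindent\emph{Step 1: the computed vectors.} For a true self $\tau$ and a possibly empty path $p$, define
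\begin{equation}\label{eq:rec}
Z_{\tau,p}=\sum_\rho\big[\mu_\tau(p\rho)\,r_{z_\rho}+Q_{z_\rho}Z_{\tau,p\rho}\big].
\end{equation}
The sum is over selves $\rho$ with $\mu_\tau(p\rho)>0$, and an empty sum is zero. By \eqref{eq:Z}, $Z_{\tau,\emptyset}=Z_\tau$. By \eqref{eq:rival}, the corresponding vectors of a rival self $\sigma$ satisfy
\begin{equation}\label{eq:rec2}
Z'_{\sigma,p}=\sum_\rho\Big[\mu_\sigma(p\rho)\,r_{z_\rho}+Q_{z_\rho}\big(\mu_\sigma(p\rho)e+Z'_{\sigma,p\rho}\big)-\mu_\sigma(p\rho)F_Ke\Big].
\end{equation}
Each structure has at most $M$ such vectors with a nonempty sum. Order them by increasing depth of the self, and then by decreasing length of $p$.

By \eqref{eq:Q} and \eqref{eq:r}, these recursions have the form \eqref{eq:y}, with $a_x=a(x)$, $f_x=F(x)$, and $E=e$. The term $\kappa_k$ collects the multiples of $u_K(x)$. We have $d\le M$, $q=1$, and $m\le2M$, so $d+(q+1)m\le5M<J$. Discard the null set given by Lemma \ref{lem:ext}, and consider any equivalent rival of this shape. Since $e=Z_{\tau_1}-Z'_{\sigma_1}$ is in the span of the computed vectors, the lemma applies to it.

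\medskip\noindent\emph{Step 2: unique decomposition.} Let $\mathcal V$ be the span of the computed vectors modulo constants. Let $\mathcal Z\subset\mathcal V$ be the finite set of classes of the vectors $z_\rho$, for true and rival selves $\rho$. Take a linear combination $v$ of computed vectors. Combining \eqref{eq:rec} and \eqref{eq:rec2} in the same way and grouping terms by class gives
\begin{equation}\label{eq:dec}
v\equiv\sum_{z\in\mathcal Z}\big[\alpha_zr_z+Q_zv_z\big]+F_Kv_*,
\end{equation}
with $\alpha_z\in\re$, $v_z\in\mathcal V$, and $v_*$ a multiple of $e$.

We claim that $\alpha_z$, $v_z$, and $v_*$ depend only on the class of $v$. By linearity it suffices to consider $v\equiv0$. Lemma \ref{lem:ext} then says that
\[
\sum_z\big[\alpha_z\hat r_z(b,f)+\hat Q_z(b,f)v_z\big]+f_Kv_*
\]
is constant in $(b,f)$. For $f$ in a dense open subset of $\mathcal A$, the points $\de fz$, $z\in\mathcal Z$, are distinct. For each such $f$, the function
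\begin{equation}\label{eq:shift}
b\mapsto\sum_z\big[\alpha_zS(b+\de fz)+\nabla S(b+\de fz)^\top\de f(v_z-\alpha_zz)\big]
\end{equation}
is constant. Lemma \ref{lem:trans} gives $\alpha_z=0$ and $\de fv_z=0$. As $f$ ranges over a dense set, $v_z\equiv0$. Now \eqref{eq:dec} reduces to $F_Kv_*\equiv0$, and so $v_*\equiv0$. This proves the claim.

We may therefore write $\alpha_z(v)$ and $\partial_zv=v_z$. These maps, and $v\mapsto v_*$, are linear on $\mathcal V$.

\medskip\noindent\emph{Step 3: continuation values determine selves.} Treat the elements of $\mathcal Z$ as noncommuting letters. For any true or rival self $\tau$, let
\[
U_\tau=1+\sum_{p=(\rho_1,\ldots,\rho_k)}\mu_\tau(p)\,z_{\rho_1}\cdots z_{\rho_k}.
\]
Define a linear map $\Gamma$ from $\mathcal V$ to power series by
\[
\Gamma(v)=\sum_zz\big[\alpha_z(v)+\Gamma(\partial_zv)\big].
\]
This equation determines the coefficients by induction on the length of the word. By \eqref{eq:rec},
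\[
\Gamma(Z_{\tau,p})=\sum_\rho z_\rho\big[\mu_\tau(p\rho)+\Gamma(Z_{\tau,p\rho})\big].
\]
Iterating gives $\Gamma(Z_\tau)=U_\tau-1$ for every true self.

It follows that distinct true selves have distinct letters. This is trivial at depth zero. Suppose that it holds for selves of depth at most $j$, and let $\tau$ and $\tau^*$ have depth at most $j+1$ and the same letter. Then $U_\tau=U_{\tau^*}$. Their paths consist of selves of depth at most $j$, so distinct paths give distinct words. Hence $\mu_\tau=\mu_{\tau^*}$, and $\tau=\tau^*$. In particular, Assumption \ref{asm:size}(a) gives
\begin{equation}\label{eq:diff}
Z_{\tau_1}\not\equiv Z_{\tau_2}.
\end{equation}

\noindent\emph{Step 4: the utility function is the true one.} Suppose that $e\not\equiv0$. Then $v_*=\nu(v)e$ for a linear functional $\nu$ on $\mathcal V$. Define a second linear map into power series by
\[
\Lambda(v)=\nu(v)+\sum_zz\,\Lambda(\partial_zv),
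\]
and let $G=\Lambda(e)$. By \eqref{eq:rec}, the span of the true vectors is invariant under each $\partial_z$, and $\nu$ vanishes on it. So $\Lambda$ vanishes on it. By \eqref{eq:rec2},
\[
\Lambda(Z'_{\sigma,p})=\sum_\rho\big[\mu_\sigma(p\rho)(z_\rho G-1)+z_\rho\Lambda(Z'_{\sigma,p\rho})\big].
\]
Iterating gives $\Lambda(Z'_\sigma)=(U_\sigma-1)G-U_\sigma^-$. Applying $\Lambda$ to \eqref{eq:match} now yields
\[
0=U_{\sigma_t}G-U_{\sigma_t}^-,\qquad t=1,2.
\]
Lemma \ref{lem:alg} gives $U_{\sigma_1}=U_{\sigma_2}$. By \eqref{eq:rival}, $Q'_\rho$ and $r'_\rho$ depend only on the letter $z_\rho$. So by \eqref{eq:Z}, $Z'_\sigma$ depends only on $U_\sigma$, and $Z'_{\sigma_1}\equiv Z'_{\sigma_2}$. Together with \eqref{eq:match}, this contradicts \eqref{eq:diff}. Thus $e\equiv0$, and $a'=a$ by \eqref{eq:a}.

\medskip\noindent\emph{Step 5: the selves are the true ones.} Since $a'=a$, the rival's vectors are those that its selves would have under the true utility function. In particular, a self that lies in both closures has the same letter in both. Since $e\equiv0$, recursion \eqref{eq:rec2} has the form \eqref{eq:rec}. The argument of Step 3 therefore applies to the union of the two closures. By \eqref{eq:match}, $\sigma_t$ and $\tau_t$ have the same letter, so $\sigma_t=\tau_t$ for $t=1,2$. \hfill$\square$

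\subsection*{Proof of Theorem \ref{thm:shock}}

Each $\nabla S_{\eta'}$ is a bijection from $\re^{K-1}$ onto the set of strictly positive choice probabilities (Hotz and Miller, 1993; Norets and Takahashi, 2013). By the implicit function theorem, $\Xi=(\nabla S_{\eta'})^{-1}\circ\nabla S_\eta$ is a diffeomorphism of $\re^{K-1}$ and is jointly analytic in $\eta'$ and its argument. Equality of the CCPs means
\begin{equation}\label{eq:xi}
a'(x)+\de F(x)Z'_{\sigma_t}=\Xi\big(a(x)+\de F(x)Z_{\tau_t}\big),\qquad t=1,2.
\end{equation}

Fix the rival's shape, add $\eta'$ to $\theta$, and let $E=Z'_{\sigma_1}$. We apply Lemma \ref{lem:ext} to three groups of vectors. First come the true vectors. Next come the rival's, computed with $S_{\eta'}$ and with $a'(x)=\Xi(a(x)+\de F(x)Z_{\tau_1})-\de F(x)E$. Last come the $K-1$ vectors whose entries at $x$ are the components of
\[
\Xi\big(a(x)+\de F(x)Z_{\tau_1}\big)-\Xi\big(a(x)+\de F(x)Z_{\tau_2}\big)-\de F(x)(Z'_{\sigma_1}-Z'_{\sigma_2}).
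\]
The lemma applies because $J>M+d_0+2(2M+K-1)$. The last vectors vanish by \eqref{eq:xi}, so their extensions are constant. Differentiating in $b$ shows that the Jacobian of $\Xi$ is the same at $b+\de fZ_{\tau_1}$ and at $b+\de fZ_{\tau_2}$, for all $(b,f)$. For almost every $(a,F)$, \eqref{eq:diff} holds, and then $\de f(Z_{\tau_1}-Z_{\tau_2})$ takes every value in $\re^{K-1}$. Hence $\Xi(v)=Av+c$ for an invertible matrix $A$.

Let $\mathcal O_i$ be the open cone of $v$ for which coordinate $i$ of $(v,0)$ is the unique largest. Along a ray in $\mathcal O_i$ the probability of action $i$ tends to one under either distribution, also after a fixed shift. Hence the open set $A\mathcal O_i$ meets no $\mathcal O_j$ with $j\ne i$, and so lies in $\mathcal O_i$. Thus $A$ maps each ray $\bigcap_{i\ne j}\overline{\mathcal O_i}$ into itself. These rays are generated by the negatives of the unit vectors and by $\one$. It follows that $A$ is $\lambda$ times the identity, with $\lambda>0$.

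Consequently $S_{\eta'}(\lambda v+c)-\lambda S_\eta(v)$ is constant. Put $a''=(a'-c)/\lambda$. As $u_K=0$, induction on depth shows that each self has the same CCPs under $(a',\eta')$ as under $(a'',\eta)$, with $Z'\equiv\lambda Z''$. Theorem \ref{thm:main} gives $a''=a$ and $\sigma_t=\tau_t$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:nec}}

(a) We need $a'(x)+\epsilon\,\de F(x)Z_\sigma(a')=a(x)+\de F(x)Z_{\tau_1}$ for all $x$, where $Z_\sigma(a')$ is computed under $a'$. At $\epsilon=0$ this system has a solution, and its Jacobian in $a'$ is the identity. The implicit function theorem applies.

(b) The CCPs are determined by the vectors $a(x)+\de F(x)Z_{\tau_1}$ and by $Z_{\tau_1}-Z_{\tau_2}$ modulo constants. These are $J(K-1)+J-1$ analytic functions of $J(K-1)+M$ parameters. Outside a null set their Jacobian has locally constant rank, which is less than the number of parameters. By the constant rank theorem, the level set through such a point has positive dimension.

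(c) Let $D(k)=\delta^k$ and $Z=Z_{\tau_2}$. By \eqref{eq:Q} to \eqref{eq:Z},
\[
Z_{\tau_1}(x)=\delta\big[u_K(x)+F_K(x)Z+S(a(x)+\de F(x)Z)\big].
\]
Take $u_i'=u_i+F_iZ-Z/\delta$, so that $a'(x)=a(x)+\de F(x)Z$. Under $u'$, the terminal self has CCPs $P_{\tau_2}$. The self with horizon one has continuation value $\delta[u_K'+S(a')]=Z_{\tau_1}-Z$, and hence has CCPs $P_{\tau_1}$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:hankel}}

The determinant of each $Q_{\tau_t}$ is analytic in $(a,F)$ and equals one when every $F_i$ is the identity. This proves the claim about almost every $(a,F)$.

Let $Q_s$ and $r_s$ be the transition matrix and expected utility of the sophisticated agent in period $s$. For $s\le T$, fix them at $Q_{\tau_s}$ and $r_{\tau_s}$. Put $v_k=Q_{T+1}\cdots Q_{T+k-1}r_{T+k}$ for $k=1,\ldots,T$. By backward induction, the agent has the observed CCPs if, for $t=1,\ldots,T$,
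\[
Z_{\tau_t}\equiv\sum_{s=t+1}^TD(s-t)Q_{t+1}\cdots Q_{s-1}r_s+Q_{t+1}\cdots Q_T\sum_{k=1}^TD(T-t+k)v_k.
\]
The matrices $Q_2,\ldots,Q_T$ and the Hankel matrix are nonsingular. So this linear system has a solution $(v_k^*)$ in $(\re^J/\re\one)^T$. It remains to attain that solution.

Let the utility of action $1$ in period $T+k$ be $\ell\one+\zeta_k$, where $\zeta_k(J)=0$, and let $\ell\to\infty$. Use backward induction from period $2T$. Uniformly for bounded $\zeta$, continuation values stay bounded modulo constants, the probability of action $1$ tends to one, and
\[
Q_{T+k}\to F_1,\qquad r_{T+k}-\ell\one\to\zeta_k+(\ex\varepsilon_1)\one.
\]
Hence, modulo constants, the continuous map $\Phi_\ell(\zeta)=(F_1^{1-k}v_k)_k$ converges to the identity, uniformly on bounded sets. Let $\zeta^*=(F_1^{1-k}v_k^*)_k$. For large $\ell$, the map $\zeta\mapsto\zeta^*+\zeta-\Phi_\ell(\zeta)$ sends the closed unit ball around $\zeta^*$ into itself. Brouwer's theorem gives a fixed point, at which $v_k\equiv v_k^*$ for all $k$.

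Finally, $(1+\alpha k)^{-\gamma}=\ex[Y^k]$, where $Y=\exp(-\alpha X)$ and $X$ is gamma distributed with shape $\gamma$ and scale one. For $c\ne0$,
\[
\sum_{j,k}c_jc_kD(j+k-1)=\ex\Big[Y\Big(\sum_jc_jY^{j-1}\Big)^2\Big]>0,
\]
so the Hankel matrix is nonsingular. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:add}}

Regard a function of $(x,w)$ as a $J\times W$ matrix $v$. Its expectation after action $i$ is $F_ivH^\top$. Now let $v\equiv0$ mean that $v$ does not depend on $x$. Choices depend on continuation values only up to $\equiv$, and the recursions \eqref{eq:rec} and \eqref{eq:rec2} respect this relation. For almost every $H$, the matrix $H$ is nonsingular. By Assumption \ref{asm:add}(b), the kernel of $\de F(x_0)$ consists of the constant vectors. So \eqref{eq:a} to \eqref{eq:rival} hold as before, for the enlarged state.

Represent each class by the matrix whose last row is zero, and treat its other $J-1$ rows as computed vectors in $\re^W$. Their entries at $w$ depend only on $a(\cdot,w)$, on the products of row $w$ of $H$ with earlier vectors and with the rows of $e$, and on an additive term in $u_K$. Lemma \ref{lem:ext} applies with $W$ in place of $J$, $L=1$, $q=J-1$, and $m\le2M(J-1)$, because
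\[
M+2MJ(J-1)\le2J^2M<W.
\]

In Step 2, suppose that $v\equiv0$, and take $x_1\ne x_0$. Rows $x_0$ and $x_1$ of $v$ are equal. Hence the extension of their difference is constant in the new utilities and the new row $h$ of $H$. Only row $x_0$ involves the new utility differences $b$ at $x_0$. So \eqref{eq:shift} is constant in $b$, with $\de fv$ read as $\de F(x_0)vh^\top$. For each $v\not\equiv0$, this last vector is nonzero on a dense open set of $h$. Lemma \ref{lem:trans} therefore gives $\alpha_z=0$ and $v_z\equiv0$. Then $F_Kv_*H^\top\equiv0$, and Assumption \ref{asm:add}(a) gives $v_*\equiv0$. Steps 3 to 5 are unchanged. \hfill$\square$

\end{document}
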